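# A short proof of the characterization of higher-degree TIP dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sordo and Ramos (2011) showed that, for a common poverty line and finite TIP curves, $n$th degree TIP dominance is equivalent to unanimity over a class $C_n$ of linear poverty measures. We prove this theorem for every $n\ge1$ by means of an equivalence that lowers the degree by one. The equivalence comes from a single change in the order of integration and gives necessity and sufficiency together. The proof uses no Taylor expansion and no truncated power functions. Weights with unbounded derivatives at the origin need no separate treatment.

*MSC:* 91B82, 60E15

*Keywords:* Poverty measure, poverty ordering, TIP curve, inverse stochastic dominance.

## 1. Introduction

The indices developed after Sen (1976) need not agree on which of two populations is poorer, so it is useful to know when a whole class of them does. For rank-dependent indices, the answer is given by the TIP curve of Jenkins and Lambert (1997) and its iterated integrals.

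Fix a poverty line $z>0$. For an income random variable $X$ with right continuous quantile function $F^{-1}$, the poverty gap at rank $t\in(0,1)$ is
$$g_X(t)=\max\{z-F^{-1}(t),0\}.$$
We assume throughout that gaps are integrable, that is, that TIP curves are finite. This is automatic for non-negative incomes. Writing
$$Jf(p)=\int_0^p f(t)\,dt,\qquad p\in[0,1],$$
the TIP curve is $G_X(\cdot,z)=Jg_X$. The class $C$ of linear poverty measures consists of the functionals
$$I_X(\Phi,z)=\int_0^1 g_X(t)\,d\Phi(t),$$
where $\Phi$ is a continuous distribution function on $[0,1]$ with $\Phi(0)=0$. Integrals of non-negative functions are allowed to equal $+\infty$.

Ordered TIP curves correspond to unanimity over concave $\Phi$ (Duclos and Araar, 2006), and a second-degree criterion was obtained by Sordo *et al.* (2007). The main theorem of Sordo and Ramos (2011, Theorem 7) extends these results to every degree. Related criteria for quantile functions and Lorenz curves appear in Muliere and Scarsini (1989), Wang and Young (1998) and Aaberge (2009).

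Sordo and Ramos prove sufficiency by expanding an index into $n+1$ terms through repeated integration by parts. For necessity, they construct iterated wedge functions and identify the corresponding indices. The shortest earlier route that we know is the classical one for cones of multiply monotone functions, based on Taylor's formula with a Stieltjes remainder (see Williamson (1956), Karlin and Studden (1966), and the account around formula (1.3) of Pinelis (2015)). It also expands a general weight in terms of special ones, which are then examined separately.

In this paper we apply the recursion to the ordering itself, so that no expansion is needed. Unanimity of degree $n$ between two functions amounts to one inequality between their totals, together with unanimity of degree $n-1$ between their integrals. At degree zero, unanimity is pointwise comparison. The ingredients are standard: Tonelli's theorem and an unnormalized form of the stationary-excess operator, whose connection with multiple monotonicity is discussed by Lefèvre and Loisel (2013). Our contribution is only the shorter argument assembled from them.

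Section 2 contains the definitions and two lemmas. The theorem is proved in Section 3 and illustrated in Section 4. Section 5 compares the proof with the classical one.

## 2. Poverty measures and higher-degree orderings

We say that a function $\Phi$ on $(0,1)$ has property $(A_0)$ if it is non-decreasing. For $n\geq1$, it has property $(A_n)$ if it is $n-1$ times continuously differentiable, $\Phi^{(n)}$ exists outside a countable set, and, wherever the derivatives exist,
$$(-1)^{i-1}\Phi^{(i)}\ge0\quad(i=1,\dots,n),\qquad (-1)^{n-1}\Phi^{(n)}\text{ is non-increasing}.$$
The next two definitions are those of Sordo and Ramos (2011), including the countable exceptional set allowed by their footnote. As in their proof, the exception concerns only the last derivative. Section 4 shows that it must.

**Definition 1** *For $n\ge1$, an index $I(\Phi,z)\in C$ belongs to $C_n$ if $\Phi$ has property $(A_n)$. It belongs to $C_n^*$ if, in addition, $\Phi^{(i)}(1-)=0$ for $i=1,\dots,n$.*

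For $k\ge1$, put
$$G_X^{[k]}(\cdot,z)=J^kg_X,\qquad S_X(k,z)=\int_0^1 g_X(t)\,k(1-t)^{k-1}\,dt.$$

**Definition 2** *We write $X\ge_{TIP(n,z)}Y$ when $G_X^{[n]}(\cdot,z)\ge G_Y^{[n]}(\cdot,z)$ on $[0,1]$ and $S_X(k,z)\ge S_Y(k,z)$ for $1\le k\le n$.*

It is convenient to drop the normalization of the weights. For $n\ge0$, let $M_n$ be the set of measures $d\Phi$ on $(0,1)$, where $\Phi$ is bounded above and has property $(A_n)$. Thus $M_0$ consists of all non-negative Borel measures $\mu$ with $\mu((t,1))<\infty$ for every $t>0$. For $n\ge1$, the weights of the indices in $C_n$ are exactly the probability measures in $M_n$. Each $M_n$ contains $0$ and is closed under multiplication by positive constants.

For $c\ge0$ and $\mu\in M_0$, let $T(c,\mu)$ be the measure on $(0,1)$ with density
$$w(t)=c+\mu((t,1)).\tag{1}$$
The first lemma records that passing from $\Phi$ to $-\Phi'$ turns $(A_n)$ into $(A_{n-1})$.

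**Lemma 3** *For every $n\ge1$, we have $M_n=\{T(c,\mu):c\ge0,\ \mu\in M_{n-1}\}$.*

*Proof.* Let $\Phi$ have property $(A_n)$ and put $\Psi=-\Phi'$, filling in any missing values by right limits when $n=1$. Then $\Psi\le0$ and $\Psi$ has property $(A_{n-1})$, so $\mu=d\Psi\in M_{n-1}$. With $c=\Phi'(1-)\ge0$, the function (1) equals $\Phi'$ outside a countable set. A continuous function on an interval whose derivative vanishes outside a countable set is constant (Dieudonné, 1960, Section 8.5). Applying this to $\Phi(t)+\int_t^1w$ gives $d\Phi=T(c,\mu)$.

Conversely, let $c\ge0$ and $\mu=d\Psi$, with $\Psi$ bounded above and satisfying $(A_{n-1})$. The function $\Phi(t)=-\int_t^1w$ is continuous and non-positive. At each continuity point of $\Psi$,
$$\Phi'(t)=c+\Psi(1-)-\Psi(t)\ge0.$$
This covers every point if $n\ge2$. If $n=1$, it omits only the countably many jumps of $\Psi$, where $\Phi'$ does not exist. Hence $\Phi$ has property $(A_n)$, and $T(c,\mu)=d\Phi\in M_n$. □

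**Lemma 4** *Let $f\ge0$ be an integrable Borel function on $(0,1)$. For $c\ge0$ and $\mu\in M_0$,*
$$\int f\,dT(c,\mu)=c\,Jf(1)+\int Jf\,d\mu.\tag{2}$$
*In particular, $S_X(k,z)=k!\,J^kg_X(1)$ for every $k\ge1$.*

*Proof.* The measure $\mu$ is $\sigma$-finite, so Tonelli's theorem gives
$$\int_0^1f(t)\,\mu((t,1))\,dt=\iint_{t<s}f(t)\,dt\,d\mu(s)=\int Jf\,d\mu,$$
and (2) follows. Let $\sigma_k$ have density $(1-t)^{k-1}/(k-1)!$. Then $\sigma_1=T(1,0)$ and $\sigma_{k+1}=T(0,\sigma_k)$, so (2) yields $\int g_X\,d\sigma_k=J^kg_X(1)$. □

The last identity of the lemma is Theorem 6 of Sordo and Ramos (2011).

## 3. Characterizations

**Theorem 5** (Sordo and Ramos, 2011, Theorem 7) *Let $X$ and $Y$ be income random variables with finite TIP curves at the poverty line $z$, and let $n\ge1$. Then*
$$X\ge_{TIP(n,z)}Y\iff I_X(\Phi,z)\ge I_Y(\Phi,z)\ \text{ for all }I\in C_n.$$

*Proof.* For non-negative integrable Borel functions $f,g$ and $m\ge0$, write $f\succeq_m g$ if $\int f\,d\nu\ge\int g\,d\nu$ for every $\nu\in M_m$. For $m\ge1$, by Lemmas 3 and 4, this means that
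$$c\,Jf(1)+\int Jf\,d\mu\ \ge\ c\,Jg(1)+\int Jg\,d\mu\qquad\text{for all }c\ge0,\ \mu\in M_{m-1}.$$
Choosing the pairs $(1,0)$ and $(0,\mu)$ in one direction, and adding inequalities in the other, we obtain
$$f\succeq_m g\iff Jf(1)\ge Jg(1)\ \text{ and }\ Jf\succeq_{m-1}Jg.\tag{3}$$
The functions $Jf$ and $Jg$ are non-negative and continuous on $[0,1]$, so (3) can be iterated:
$$g_X\succeq_n g_Y\iff J^kg_X(1)\ge J^kg_Y(1)\ \ (1\le k\le n)\ \text{ and }\ J^ng_X\succeq_0J^ng_Y.\tag{4}$$
Since $M_0$ contains the point masses, $\succeq_0$ is the pointwise order for continuous functions. By Lemma 4, the right-hand side of (4) is therefore $X\ge_{TIP(n,z)}Y$.

The left-hand side of (4) implies unanimity over $C_n$. Conversely, unanimity over $C_n$ gives, by scaling, the inequality for every finite $\nu\in M_n$. This is all that the forward implications above require, because $T(1,0)$ and the point masses are finite, and $T(0,\mu)$ is finite whenever $\mu$ is. □

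The same recursion gives the companion result for $C_n^*$.

**Corollary 6** (Sordo and Ramos, 2011, Corollary 8) *Under the assumptions of Theorem 5,*
$$G_X^{[n]}(\cdot,z)\ge G_Y^{[n]}(\cdot,z)\text{ on }[0,1]\iff I_X(\Phi,z)\ge I_Y(\Phi,z)\ \text{ for all }I\in C_n^*.$$

*Proof.* Let $M_0^*=M_0$, and let $M_m^*$ be the subset of $M_m$ defined by $\Phi^{(i)}(1-)=0$ for $1\le i\le m$. In the proof of Lemma 3 we have $c=\Phi'(1-)$, and $\Psi$ equals $-\Phi'$ up to a constant. Hence $M_m^*=\{T(0,\mu):\mu\in M_{m-1}^*\}$. The proof of Theorem 5 now applies with $c=0$ throughout, which deletes the inequalities at $1$ from (3) and (4). □

## 4. An example

Take $z=10$ and two populations of four individuals, with incomes $(2,7,7,12)$ for $X$ and $(4,4,9,12)$ for $Y$. On the four quarters of $(0,1)$, the difference $h=g_X-g_Y$ takes the values $2,-3,2,0$. The function $Jh$ is positive on $(0,5/12)$, negative on $(5/12,5/8)$ and positive afterwards, so the TIP curves cross twice. The first two regions have areas $5/48$ and $5/192$, whence $J^2h\ge0$. Since also $Jh(1)=1/4$, we have $X\ge_{TIP(2,z)}Y$.

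The weight $\Phi(t)=\sqrt t$ defines a member of every $C_n$. In agreement with Theorem 5,
$$I_X(\Phi,z)-I_Y(\Phi,z)=\tfrac12\left(5-5\sqrt2+2\sqrt3\right)\approx0.70.$$
Here $d\Phi=T(1/2,\mu)$, where $d\mu=\frac14t^{-3/2}dt$ has infinite mass. This is why infinite measures are admitted in $M_n$. Identity (2) covers them because all its terms are non-negative.

For $\Phi(t)=\min\{2t,1\}$, the difference of the indices is $2Jh(1/2)=-1/2$, although $\Phi'\ge0$ and $\Phi''=0$ at every point except $1/2$. Thus the theorem would be false if the exceptional set in $(A_n)$ were also allowed for the lower derivatives.

## 5. Final remarks

Written out for TIP curves, the classical proof has four parts:

1. a Taylor formula of order $n$ for the weight;
2. an interchange of integrals in its remainder;
3. Cauchy's formula, identifying $G^{[n]}(p,z)$ with an integral against a truncated power;
4. for necessity, a check that the powers and truncated powers give members of $C_n$.

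The proof above retains only the first-order cases of parts 1 and 2, which are Lemma 3 and identity (2). Of part 3, only the value at $p=1$ remains, and only because Definition 2 is phrased in terms of $S_X(k,z)$. Part 4 disappears because (3) is an equivalence. The first-degree theorem is not assumed or proved separately, since it is the case $m=1$ of (3).

Theorem 5 also remains true under any stricter smoothness convention for $C_n$ that admits polynomials. Sufficiency passes to subclasses. For necessity, $T(1,0)$ has a polynomial density, and so does $T(0,\mu)$ whenever $\mu$ has one. Unanimity over the polynomial $\Phi$ in $C_n$ therefore gives, through the forward implication of (3), the $n$ inequalities at $1$ and
$$\int_0^1 D(t)\,q(t)\,dt\ge0,\qquad D=J^ng_X-J^ng_Y,$$
for every polynomial $q\ge0$ on $[0,1]$. The Bernstein polynomials of $\max\{-D,0\}$ are non-negative and converge to it uniformly. Taking them as $q$ gives $\int_0^1\max\{-D,0\}^2\,dt\le0$, and hence $D\ge0$.
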